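\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}

\begin{document}

\title{Short Proofs for Set-Boundary Reachability of Perturbed Delay Differential Equations with Small Time Lags}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note simplifies the proofs of the theorems of Xue, Wang, Feng and Zhan on reach sets of perturbed delay differential equations (DDEs). Their time-lag theorem follows from one observation: for a small lag, an exponentially weighted distance between two trajectories cannot decrease. Under a lag constraint weaker than theirs, the solution mapping is a local diffeomorphism whenever the trajectories stay in a compact domain on which the derivative bounds hold, and a global homeomorphism if that domain is convex. The original statement asserts the global property without convexity, and an example shows that this is false. Their two boundary theorems are proved in full, the harder one by a connectedness argument that needs only local injectivity.
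\end{abstract}

\section{Introduction}
Safety verification of a dynamic system often comes down to enclosing its reach sets from outside and from inside. For ordinary differential equations (ODEs) the flow is a homeomorphism, so both tasks can be carried out by propagating only the boundary of the initial set \cite{Xue16}.

For DDEs, however, distinct trajectories may meet. It was shown in \cite{Xue17} that a sufficiently small time lag restores the homeomorphism property locally, and \cite{Goubault18} used Taylor models to approximate reach sets of DDEs with constant uncertain parameters. Xue, Wang, Feng and Zhan \cite{XWFZ} then treated time-varying Lipschitz perturbations. Their Theorem 1 gives a dimension-free lag constraint for the homeomorphism property, and their Theorems 2 and 3 use this property to locate the boundaries of reach sets. The constraint is derived by restarting the sensitivity matrix at each multiple of the lag and estimating its entries. A norm bound and a margin of diagonal dominance are carried through an induction with the help of Varah's bound on the inverse \cite{Varah75}.

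This note replaces that derivation by a comparison at a single instant. Multiply the distance between two trajectories by an increasing exponential and consider a time at which the product is largest. There the delayed distance is controlled by the present one, so for a small lag the product is still increasing. The maximum is therefore at the final time, and the trajectories do not meet. This gives the global homeomorphism property when the evolution domain is convex, as it is in all examples of \cite{XWFZ}. Applied to infinitesimally close trajectories, it gives the local property on any compact domain, which is what the derivation in \cite{XWFZ} establishes. On a general compact domain the global property is false. We also shorten the proof of \cite[Theorem 3]{XWFZ}, where the connectedness of a ball takes the place of the joint continuity of inverse mappings and a finite covering of the perturbation set.

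The ingredients have classical sources. The exponential weight and the type of smallness condition come from the theory of special solutions of Ryabov and Driver \cite{Driver68,Driver76,Chicone03}. That theory constructs solutions on the whole time axis which are determined by their value at one time; see \cite{Pituk93} for the related question of which terminal values are attained. We need no such construction. Arguing at a maximum is the device of Razumikhin and Halanay \cite{Halanay66,Hale93}, used here for a lower bound. The connectedness argument is in the spirit of the under-approximation lemma of \cite{Xue16}.

Section \ref{Pre} fixes the setting. Section \ref{RSC} states the time-lag theorem and proves the boundary theorems. Section \ref{Ex} examines the hypotheses on two examples, and Section \ref{con} concludes. As in \cite{XWFZ}, the time-lag theorem is proved in the Appendix. Theorems are numbered as in the arXiv version of \cite{XWFZ}.

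\section{Preliminaries}
\label{Pre}
We write $\Delta^{\circ}$ and $\partial\Delta$ for the interior and boundary of a set $\Delta\subseteq\mathbb{R}^n$, and $\|\cdot\|$ for the infinity norm of vectors and the induced norm of matrices. A dot denotes the right derivative in time.

Let $\tau>0$, let $K\geq 2$ be an integer, and let $\mathcal{I}_0\subset\mathbb{R}^n$ and $\mathcal{D}\subset\mathbb{R}^m$ be nonempty compact sets. The system is
\begin{equation}
\label{dde}
\dot{\bm{x}}(t)=
\begin{cases}
\bm{g}(\bm{x}(t),\bm{d}(t)), & 0\leq t<\tau,\\
\bm{f}(\bm{x}(t),\bm{x}(t-\tau),\bm{d}(t)), & \tau\leq t<K\tau,
\end{cases}
\end{equation}
with $\bm{g}(\bm{x},\bm{d})$ and $\bm{f}(\bm{x},\bm{y},\bm{d})$ of class $\mathcal{C}^1$ on $\mathbb{R}^n\times\mathcal{D}$ and $\mathbb{R}^n\times\mathbb{R}^n\times\mathcal{D}$. Perturbations range over the set $\widehat{\mathcal{D}}$ of $L$-Lipschitz functions $[0,K\tau]\to\mathcal{D}$, for a fixed $L$. By the Arzel\`a--Ascoli theorem, $\widehat{\mathcal{D}}$ is compact in the uniform norm. The continuous solution with $\bm{x}(0)=\bm{x}_0$ is written $\bm{\phi}(t;\bm{x}_0,\bm{d})$.

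\begin{definition}
For $\mathcal{I}\subseteq\mathcal{I}_0$ and $t\in[0,K\tau]$, the reach set under $\bm{d}\in\widehat{\mathcal{D}}$ and the maximal and minimal reach sets are
\[
\Omega(t;\mathcal{I},\bm{d})=\bm{\phi}(t;\mathcal{I},\bm{d}),\qquad
\Omega_1(t;\mathcal{I})=\bigcup_{\bm{d}\in\widehat{\mathcal{D}}}\Omega(t;\mathcal{I},\bm{d}),\qquad
\Omega_2(t;\mathcal{I})=\bigcap_{\bm{d}\in\widehat{\mathcal{D}}}\Omega(t;\mathcal{I},\bm{d}).
\]
\end{definition}

The standing assumption of \cite{XWFZ} is in force in all statements about system \eqref{dde}.
\begin{assumption}
\label{assump}
For all $\bm{x}_0\in\mathcal{I}_0$ and $\bm{d}\in\widehat{\mathcal{D}}$, the solution exists on $[0,K\tau]$ and stays in a fixed compact set $\mathcal{X}$, the evolution domain. The positive constants $M'$, $M$, $N$ satisfy
\[
\Big\|\frac{\partial\bm{g}}{\partial\bm{x}}\Big\|\leq M',\qquad
\Big\|\frac{\partial\bm{f}}{\partial\bm{x}}\Big\|\leq M,\qquad
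\Big\|\frac{\partial\bm{f}}{\partial\bm{y}}\Big\|\leq N
\qquad\text{on }\mathcal{X}\times\mathcal{X}\times\mathcal{D}.
\]
\end{assumption}

We use two textbook facts, on which \cite{XWFZ} also relies.

1) \emph{Differentiable dependence.} The mapping $\bm{\phi}(t;\cdot,\bm{d})$ is defined and $\mathcal{C}^1$ near each $\bm{x}_0\in\mathcal{I}_0$. Its Jacobian $S(t)$, the sensitivity matrix, is continuous in $t$ and satisfies $S(0)=\bm{I}$ and
\begin{equation}
\label{var}
\dot S(t)=\frac{\partial\bm{g}}{\partial\bm{x}}S(t)\quad(t<\tau),\qquad
\dot S(t)=\frac{\partial\bm{f}}{\partial\bm{x}}S(t)+\frac{\partial\bm{f}}{\partial\bm{y}}S(t-\tau)\quad(t\geq\tau),
\end{equation}
with coefficients evaluated along the trajectory. This holds for every lag. It is the ODE theorem \cite[Ch.~V, Theorem 3.1]{Hartman64}, applied for $j=0,\ldots,K-1$ in turn to $(\bm{x}(s),\bm{x}(s+\tau),\ldots,\bm{x}(s+j\tau))$, $s\in[0,\tau]$.

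2) \emph{Invariance of domain} \cite[Theorem 2B.3]{Hatcher02}. A continuous injection of an open subset of $\mathbb{R}^n$ into $\mathbb{R}^n$ has open image. By taking unions, the same holds for a continuous locally injective mapping. This fact is used only in Subsection \ref{top}.

\section{Reach Sets Computation}
\label{RSC}
This section first gives the constraint on the time lag and then shows how the boundary of the initial set controls the reach sets. The hypothesis of \cite[Theorem 1]{XWFZ} is that, for some $R>1$ and $\epsilon>1$,
\begin{equation}
\label{old}
\tau\leq\min\left\{\frac{\epsilon-1}{\epsilon M'R},\frac{R-1}{M'R},\frac{\epsilon-1}{\epsilon R(M+N\epsilon)},\frac{R-1}{R(M+N\epsilon)}\right\}.
\end{equation}

\begin{theorem}
\label{main}
Suppose that \eqref{old} holds or, more generally, that for some $\epsilon>1$
\begin{equation}
\label{new}
\tau\max\{M',M+N\epsilon\}<\ln\epsilon.
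\end{equation}
Then the following hold for all $t\in[0,K\tau]$ and $\bm{d}\in\widehat{\mathcal{D}}$.

1) At every $\bm{x}_0\in\mathcal{I}_0$, the matrix $S(t)$ is invertible and $\bm{\phi}(t;\cdot,\bm{d})$ is a local diffeomorphism of $\mathbb{R}^n$.

2) If $\mathcal{X}$ is convex, then $\bm{\phi}(t;\cdot,\bm{d}):\mathcal{I}_0\to\Omega(t;\mathcal{I}_0,\bm{d})$ is a homeomorphism, and
\begin{equation}
\label{sep}
\|\bm{\phi}(t;\bm{a},\bm{d})-\bm{\phi}(t;\bm{b},\bm{d})\|\geq\epsilon^{-t/\tau}\|\bm{a}-\bm{b}\|\qquad\text{for }\bm{a},\bm{b}\in\mathcal{I}_0.
\end{equation}
\end{theorem}

The proof is in the Appendix and can be read at once. Part 1) is the local homeomorphism property announced in the abstract of \cite{XWFZ}, with no added hypothesis. Part 2) is the global property stated in \cite[Theorem 1]{XWFZ}, where convexity is not mentioned; Example \ref{nonconvex} shows that it cannot be omitted. For a nonconvex $\mathcal{X}$, part 2) applies if $M'$, $M$, $N$ are computed on the convex hull.

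\subsection{Topological Analysis}
\label{top}
No constraint on the lag is imposed in this subsection. Fix $t\in[0,K\tau]$ and abbreviate
\[
\bm{\phi}_{\bm{d}}=\bm{\phi}(t;\cdot,\bm{d}),\qquad
\Omega_{\bm{d}}=\bm{\phi}_{\bm{d}}(\mathcal{I}_0),\qquad
\Omega_i=\Omega_i(t;\mathcal{I}_0)\ \ (i=1,2),\qquad
\mathcal{B}=\Omega_1(t;\partial\mathcal{I}_0).
\]

\begin{lemma}
\label{com}
The sets $\Omega_{\bm{d}}$, $\Omega_1$, $\Omega_2$ and $\mathcal{B}$ are compact.
\end{lemma}
\begin{proof}
Let $\Lambda$ bound the three derivatives in Assumption \ref{assump} when the states range over the convex hull of $\mathcal{X}$. Let $\omega$ be a common modulus of continuity of $\bm{g}$ and $\bm{f}$ for states in $\mathcal{X}$. Then $e(s)=\max_{r\leq s}\|\bm{\phi}(r;\bm{a},\bm{d})-\bm{\phi}(r;\bm{b},\bm{d}')\|$ satisfies
\[
e(s)\leq\eta+2\Lambda\int_0^s e(r)\,dr,\qquad
\eta=\|\bm{a}-\bm{b}\|+K\tau\,\omega\big(\max_r\|\bm{d}(r)-\bm{d}'(r)\|\big).
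\]
Gr\"onwall's inequality gives $e(t)\leq\eta\exp(2\Lambda t)$, so $\bm{\phi}(t;\cdot,\cdot)$ is continuous on $\mathcal{I}_0\times\widehat{\mathcal{D}}$. Hence $\Omega_{\bm{d}}$, $\Omega_1$ and $\mathcal{B}$ are continuous images of compact sets, and $\Omega_2$ is an intersection of compact sets.
\end{proof}

The next two theorems contain Theorems 2 and 3 of \cite{XWFZ}, which assume that every $\bm{\phi}_{\bm{d}}:\mathcal{I}_0\to\Omega_{\bm{d}}$ is a homeomorphism. The first already has a short proof there, and ours is essentially the same.

\begin{theorem}
\label{b}
If $\bm{\phi}_{\bm{d}}$ is injective on $\mathcal{I}_0$ for every $\bm{d}\in\widehat{\mathcal{D}}$, then $\mathcal{B}\cap\Omega_2^{\circ}=\emptyset$.
\end{theorem}
\begin{proof}
As $\mathcal{I}_0$ is compact, $\bm{\phi}_{\bm{d}}^{-1}:\Omega_{\bm{d}}\to\mathcal{I}_0$ is a continuous injection. By invariance of domain it maps the open set $\Omega_2^{\circ}\subseteq\Omega_{\bm{d}}$ into $\mathcal{I}_0^{\circ}$.
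\end{proof}

\begin{theorem}
\label{b1}
Suppose that $\bm{\phi}_{\bm{d}}$ is locally injective on $\mathcal{I}_0^{\circ}$ for every $\bm{d}\in\widehat{\mathcal{D}}$.
1) Each $\bm{x}\in\partial\Omega_1$ has the form $\bm{\phi}_{\bm{d}}(\bm{x}_0)$ with $\bm{x}_0\in\mathcal{I}_0$ and $\bm{d}\in\widehat{\mathcal{D}}$, and every such $\bm{x}_0$ lies in $\partial\mathcal{I}_0$.
2) $\partial\Omega_2\subseteq\mathcal{B}$.
\end{theorem}
\begin{proof}
By invariance of domain, each $\bm{\phi}_{\bm{d}}(\mathcal{I}_0^{\circ})$ is open.

1) The point $\bm{x}$ belongs to the closed set $\Omega_1$, but to none of the open sets $\bm{\phi}_{\bm{d}}(\mathcal{I}_0^{\circ})\subseteq\Omega_1$.

2) Let $V$ be a connected set disjoint from $\mathcal{B}$. Then $V\cap\Omega_{\bm{d}}=V\cap\bm{\phi}_{\bm{d}}(\mathcal{I}_0^{\circ})$ is both closed and open in $V$, so
\begin{equation}
\label{clopen}
V\cap\Omega_{\bm{d}}\neq\emptyset\quad\Longrightarrow\quad V\subseteq\Omega_{\bm{d}}.
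\end{equation}
Given $\bm{x}\in\Omega_2\setminus\mathcal{B}$, take for $V$ a ball about $\bm{x}$ that misses the closed set $\mathcal{B}$. It meets every $\Omega_{\bm{d}}$ at $\bm{x}$, so $V\subseteq\Omega_2$ and $\bm{x}\in\Omega_2^{\circ}$. Since $\Omega_2$ is closed, this proves $\partial\Omega_2\subseteq\mathcal{B}$.
\end{proof}

\subsection{Over- and Under-Approximations}
Under \eqref{new}, part 1) of Theorem \ref{main} supplies the hypothesis of Theorem \ref{b1}. The two rules behind the method of \cite{XWFZ} are therefore valid whether or not $\mathcal{X}$ is convex.

1) \emph{A convex set containing $\mathcal{B}$ contains $\Omega_1$.} Indeed, each point of the compact set $\Omega_1$ lies on a segment with endpoints in $\partial\Omega_1\subseteq\mathcal{B}$.

2) \emph{A convex polytope $\mathcal{U}$ lies in $\Omega_2$ if $\mathcal{U}^{\circ}$ misses $\mathcal{B}$ and contains $\Omega_1(t;\{\bm{x}_0\})$ for some $\bm{x}_0\in\mathcal{I}_0$.} To see this, apply \eqref{clopen} to $V=\mathcal{U}^{\circ}$ for every $\bm{d}$ and take closures.

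\section{Examples and Discussions}
\label{Ex}
This section tests the two hypotheses of Theorem \ref{main}. Nothing in it is needed for the proofs.

\begin{example}
\label{nonconvex}
Let $h(r)=1-\cos(\pi r/50)$ on $[0,100]$ and $h(r)=0$ elsewhere. Let $\sigma(r)=\sin(\pi r/2)$ on $[-1,1]$ and $\sigma(r)=\operatorname{sign}r$ elsewhere. Both functions are $\mathcal{C}^1$. Consider the unperturbed planar system with $\tau=1$, $K=2$,
\[
\bm{g}=(100,0)^T,\qquad\bm{f}(\bm{x},\bm{y})=(100,-h(y_1)\sigma(y_2))^T,
\]
and the horseshoe $\mathcal{I}_0=([-201,0]\times[-2,2])\setminus((-200,0]\times(-1,1))$. Let $\mathcal{X}$ be the compact set of states visited from $\mathcal{I}_0$ during $[0,2]$.
\end{example}

Suppose that $\bm{y}=\bm{x}(t)\in\mathcal{X}$ and $0<y_1<100$. Then $x_1(0)=y_1-100t>-200$, so $|x_2(0)|\geq1$. Also $x_1(s-1)<0$ for $1\leq s\leq t$, so $x_2$ is constant on $[0,t]$ and $|y_2|\geq1$. It follows that $h(y_1)\sigma'(y_2)=0$ throughout $\mathcal{X}$, and hence $\|\partial\bm{f}/\partial\bm{y}\|\leq\pi/50$ there. Assumption \ref{assump} thus holds with $M'=M=N=0.07$. For $R=\epsilon=2$ the right side of \eqref{old} is $1/0.84>\tau$.

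Nevertheless, since $\int_0^1h(100s)\,ds=1$, the trajectories from $(0,1)^T$ and $(0,-1)^T$ both arrive at $(200,0)^T$ at time $2$. So Assumption \ref{assump} and \eqref{old} alone do not imply injectivity, even when $\mathcal{I}_0$ is homeomorphic to a disk.

\begin{example}
\label{sharp}
Constraint \eqref{new} holds for some $\epsilon>1$ exactly when
\[
\tau<\tau^*:=\sup_{\epsilon>1}\frac{\ln\epsilon}{\max\{M',M+N\epsilon\}}.
\]
Take $\tau>\tau^*$ and consider the scalar system with $g(x)=-M'x$ and $f(x,y)=-Mx-Ny$ on $[0,\infty)$.
\end{example}

A classical oscillation argument (see \cite{Gyori91}) shows that the solution with $x(0)=1$ has a zero. Put $F(\lambda)=M+Ne^{\lambda\tau}$. Choosing $\epsilon=e^{\lambda\tau}$ in $\tau>\tau^*$ gives $F(\lambda)>\lambda$ for all $\lambda\geq M'$, so the iterates $F^k(M')$ tend to infinity. Suppose that $x$ stays positive. Then $\rho=-\dot x/x$ equals $M'$ on $[0,\tau)$, and
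\[
\rho(t)=M+N\frac{x(t-\tau)}{x(t)}=M+N\exp\int_{t-\tau}^t\rho(s)\,ds\qquad(t\geq\tau).
\]
At a first time $t\geq\tau$ with $\rho(t)\leq M'$, this would give $\rho(t)\geq F(M')>M'$. Hence $\rho\geq M'$ everywhere. By induction $\rho\geq F^k(M')$ on $[k\tau,\infty)$, and so $x(t-\tau)/x(t)\to\infty$. On the other hand $x$ is decreasing, and integrating the equation over $[t,t+\tau/2]$ gives $x(t)\geq\frac{N\tau}{2}x(t-\tau/2)$ for $t\geq\tau$. Thus $x(t-\tau)/x(t)\leq4/(N\tau)^2$ for $t\geq3\tau/2$, a contradiction.

By linearity, all solutions vanish at the same time. Taking $\mathcal{I}_0=[-1,1]$, a large $K$ and a large interval $\mathcal{X}$, we see that both parts of Theorem \ref{main} fail. Hence $\tau^*$ cannot be replaced by any larger threshold depending only on $M'$, $M$ and $N$.

This addresses the question in \cite[Section IV]{XWFZ} of a lag bound that ensures invertibility without diagonal dominance. For the three examples there, the reported constants $(M',M,N)$ are $(0.11,0.11,0.01)$, $(12,12,0.2)$ and $(0,6.5,0.9)$, and the lags certified are $2.50$, $0.02$ and $0.03$. With the same constants and $\epsilon=9$, $26$ and $7$, constraint \eqref{new} admits the lags $10.9$, $0.18$ and $0.15$, over any horizon on which Assumption \ref{assump} holds.

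\section{Conclusion}
\label{con}
For small lags, one monotone quantity yields the local homeomorphism property of \cite{XWFZ} on compact evolution domains and the global property on convex ones. By connectedness, the local property already justifies computing over- and under-approximations from the boundary of the initial set.

\section{Appendix}
We prove Theorem \ref{main} from a single lemma.

\subsection{A Monotone Quantity}
\begin{lemma}
\label{mono}
Let \eqref{new} hold. Let $\bm{u}:[0,K\tau]\to\mathbb{R}^n$ be continuous, with a right derivative satisfying
\begin{equation}
\label{ineq}
\|\dot{\bm{u}}(s)\|\leq
\begin{cases}
M'\|\bm{u}(s)\|, & 0\leq s<\tau,\\
M\|\bm{u}(s)\|+N\|\bm{u}(s-\tau)\|, & \tau\leq s<K\tau.
\end{cases}
\end{equation}
Then $w(t)=\epsilon^{t/\tau}\|\bm{u}(t)\|$ is nondecreasing. In particular, $\|\bm{u}(t)\|\geq\epsilon^{-t/\tau}\|\bm{u}(0)\|$.
\end{lemma}
\begin{proof}
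Fix $t$, let $s$ maximize $w$ on $[0,t]$, and suppose that $w(s)>w(t)$. Then $s<t$ and $\bm{u}(s)\neq\bm{0}$. If $s\geq\tau$, the inequality $w(s-\tau)\leq w(s)$ reads $\|\bm{u}(s-\tau)\|\leq\epsilon\|\bm{u}(s)\|$. In both cases of \eqref{ineq} we thus have $\|\dot{\bm{u}}(s)\|\leq c\|\bm{u}(s)\|$, where $c=\max\{M',M+N\epsilon\}$. As $h\downarrow0$,
\[
w(s+h)\geq\epsilon^{h/\tau}\big(1-ch+o(h)\big)w(s)=\Big(1+\Big(\frac{\ln\epsilon}{\tau}-c\Big)h+o(h)\Big)w(s).
\]
By \eqref{new} this exceeds $w(s)$ for small $h>0$, contrary to the choice of $s$.
\end{proof}

\subsection{Bounding Time-Lag Terms}
\begin{proof}[Proof of Theorem \ref{main}]
The first and third terms of \eqref{old} give $\tau\max\{M',M+N\epsilon\}<1-1/\epsilon<\ln\epsilon$. So \eqref{old} implies \eqref{new}.

1) For $\bm{v}\in\mathbb{R}^n$, the function $\bm{u}(s)=S(s)\bm{v}$ satisfies \eqref{ineq} by \eqref{var} and Assumption \ref{assump}. Lemma \ref{mono} gives $\|S(t)\bm{v}\|\geq\epsilon^{-t/\tau}\|\bm{v}\|$. Hence $S(t)$ is invertible, and the inverse function theorem applies.

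2) For $\bm{a},\bm{b}\in\mathcal{I}_0$, the function $\bm{u}(s)=\bm{\phi}(s;\bm{a},\bm{d})-\bm{\phi}(s;\bm{b},\bm{d})$ satisfies \eqref{ineq} by the mean value inequality on the convex set $\mathcal{X}$. Lemma \ref{mono} gives \eqref{sep}. Hence the continuous mapping $\bm{\phi}(t;\cdot,\bm{d})$ is injective on $\mathcal{I}_0$ and has a Lipschitz inverse on $\Omega(t;\mathcal{I}_0,\bm{d})$.
\end{proof}

\end{document}
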